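\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{A converse rolled-off passivity theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a single-input, single-output linear time-invariant system, with integrable impulse response, has finite incremental gain in negative feedback with a saturation. We show that it can be cascaded with a stable filter so as to be passive at every frequency where its gain exceeds one half, while the magnitude of the return difference is reduced, at each frequency, by at most a polylogarithmic factor. The constants do not depend on the system or its order. Designing such a loop with the circle criterion therefore gives up only $O(\log D)$ out of $D$ decibels of feedback. We also prove a corresponding result for the gain margin of rational plants under rational control, and a sharp limit on feedback around a dead time.
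\end{abstract}

\maketitle

\section{Introduction}

The classical way to permit large gain in a nonlinear feedback loop is the passivity theorem of Zames \cite{Zames}. Few plants are passive at all frequencies, and several stability theorems ask for passivity only where the gain is large. The mixed small gain/passivity theorem of Griggs et al.\ \cite{Griggs} does so for linear time-invariant (LTI) systems. The rolled-off passivity theorem of Chaffey \cite{Chaffey} does so for nonlinear systems, using the Scaled Relative Graph (SRG) \cite{CFS}, and concludes that the closed loop has finite incremental gain. For an LTI system in feedback with a saturation, the same conclusion follows from the circle criterion \cite{Zames}, which lets the Nyquist diagram leave the right half plane by less than a unit distance. A large gain must then have a phase of at most about $\pi/2$. By Bode's relations \cite{Bode}, this limits its rate of roll-off, and so the amount of feedback which can be applied.

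Does this restriction belong to the problem, or to the method? If only boundedness is required, it belongs to the method. The multipliers of Zames and Falb \cite{ZF} allow the phase to approach $\pi$, and can double the feedback in decibels. They do not preserve incremental positivity, and do not guarantee finite incremental gain \cite{KS,FS}. This leaves open the possibility that some other test, such as an incremental integral quadratic constraint \cite{CKFS}, certifies loops of the same performance.

We show that, for a single saturated loop, no such test exists. Let $G$ be a scalar transfer function with integrable impulse response, and suppose that its negative feedback interconnection with the unit saturation has finite incremental gain. Our main result gives a stable rational filter $Q$ such that $QG$ is passive at every frequency where $|QG|>1/2$, and
\begin{equation*}
|1+QG|\;\ge\; c\,\frac{|1+G|}{\log^5(e+|1+G|)}
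\end{equation*}
at every frequency, where $c>0$ is an absolute constant. The return difference $1+G$ is the reciprocal of the small-signal sensitivity. Since $Q$ can be absorbed in the controller, rolled-off passivity attains nearly the sensitivity of any such design, on the same plant.

Existing converses to the passivity theorem and the circle criterion assume stability against a class of \emph{dynamic} operators \cite{KvdS,GL}. For a scalar memoryless gain, the circle criterion is not necessary, even in second order \cite{Margaliot}. Megretski \cite{Megretski} asked whether it is sharp, for a given system, up to a constant independent of the order. A matrix statement which would have implied this was disproved in references \cite{MegretskiNote,Rump}. We address the corresponding question of design. The closest earlier result that we know of is the conformal mapping argument of Tannenbaum and Khargonekar \cite{Tannenbaum,KT}, which uses only constant gains. It replaces $1+G$ by $\sqrt{1+G}$, and so retains half of the feedback in decibels. We retain all but a logarithmic amount.

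The main step is to show that $1+G$ obeys, at every frequency scale, the weak-type inequality which Kolmogorov's theorem gives for positive real functions. We obtain it by switching the slope of the saturation at random. Mean square conditions in the frequency domain are well known for white noise gains \cite{WB,Elia}. We use a two-state Markov gain instead, with the device of Shapiro and Loginov \cite{SL} for closing its equations. Its switching rate selects a frequency scale, and its duty cycle selects a level of gain. The filter is then constructed by the method of Helson and Szeg\H{o} \cite{HS}.

Section~\ref{sec:prelims} contains preliminaries. The weak-type inequality is proved in Section~\ref{sec:switching}. The main result, Theorem~\ref{thm:main}, is stated and proved in Section~\ref{sec:main}, together with a version for unstable plants. Section~\ref{sec:limits} gives two limits on roll-off with small explicit constants, and Section~\ref{sec:example} gives an example.

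\section{Preliminaries}\label{sec:prelims}

\subsection{Signals and systems}

Let $L_2$ denote the square integrable real scalar signals on $[0,\infty)$, with norm $\norm{\cdot}$. A hat denotes the Laplace transform, and $|E|$ the Lebesgue measure of a set $E\subseteq\R$. The Hardy spaces $H^2$ and $H^\infty$ are those of the right half plane.

Let $\mathcal{A}$ be the set of Laplace transforms of real integrable functions on $[0,\infty)$. We denote a transfer function and its convolution operator in the same way. Let $\mathcal{C}$ be the set of functions which are analytic in the open right half plane, continuous on its closure including $\infty$, and real on the real axis. Then $\mathcal{A}\subset\mathcal{C}$. By a \emph{stable filter}, we mean a rational element of $\mathcal{C}$. Stable filters are uniformly dense in $\mathcal{C}$, by Fej\'er's theorem in the variable $(1-s)/(1+s)$.

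The \emph{saturated loop} of $G\in\mathcal{A}$ is the feedback system
\begin{equation}\label{eq:loop}
y=Ge,\qquad e=u-\sat(y),
\end{equation}
where $\sat(y)=\max\{-1,\min\{y,1\}\}$. Its \emph{return difference} is
\begin{equation*}
F:=1+G.
\end{equation*}
The loop has \emph{finite incremental gain} if there is a $\gamma<\infty$ such that any two solutions in $L_2$ satisfy $\norm{y_1-y_2}\le\gamma\norm{u_1-u_2}$. The incremental circle criterion gives a sufficient condition.

\begin{proposition}[\cite{Zames}]\label{prop:circle}
Let $G\in\mathcal{A}$ and $\re F(j\omega)>0$ for all $\omega$. Then \eqref{eq:loop} maps $L_2$ to $L_2$ and has finite incremental gain. The same holds with $\sat$ replaced by any nondecreasing $1$-Lipschitz function which vanishes at zero.
\end{proposition}

\subsection{Weighted norms and analytic approximation}

For a positive function $W$ on $\R$, let $L_2(W)$ be the complex Hilbert space with $\norm{f}_W^2=\int|f|^2W\,d\omega$, and define
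\begin{equation*}
[W]:=\sup_I\Big(\frac1{|I|}\int_I W\Big)\Big(\frac1{|I|}\int_I W^{-1}\Big),
\end{equation*}
the supremum being over bounded intervals. We use the following theorems of Petermichl and Nehari.

\begin{proposition}[\cite{Petermichl}]\label{prop:A2}
The Hilbert transform has norm at most an absolute constant times $[W]$ on $L_2(W)$. Hence so does the Riesz projection, which projects onto $H^2$ along its complex conjugate.
\end{proposition}

\begin{proposition}[{\cite{Nehari}, \cite[Ch.~IV]{Garnett}}]\label{prop:nehari}
If $\Theta$ is bounded and measurable on the imaginary axis, its uniform distance from $H^\infty$ is the supremum of $|\int\Theta f_1f_2\,d\omega|$ over $f_1,f_2\in H^2$ with $\int|f_i|^2d\omega=1$.
\end{proposition}

\section{Switching and the return difference}\label{sec:switching}

The linearization of a saturation along a trajectory is a gain which switches between zero and one. In this section, we determine what stability under such switching implies for $F$. A \emph{switching signal} is a measurable function $\delta$ of time with values in $\{0,1\}$.

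\begin{definition}
We call $G\in\mathcal{A}$ \emph{switching stable} if there is a $\Gamma<\infty$ such that, for all $v\in L_2$ and all switching signals $\delta$,
\begin{equation}\label{eq:switch}
\norm{v}\le\Gamma\norm{v+\delta Gv}.
\end{equation}
\end{definition}

The first lemma is an instance of the classical link between incremental gain and linearization \cite{Willems}.

\begin{lemma}\label{lem:linearize}
If the saturated loop of $G\in\mathcal{A}$ has finite incremental gain, then $G$ is switching stable.
\end{lemma}

\begin{proof}
Assume $G\not\equiv0$. Each $e\in L_2$ gives a solution of \eqref{eq:loop}, with $u=e+\sat(Ge)$. Since $\sat$ is $1$-Lipschitz, we have, with $\Gamma=1+\gamma$,
\begin{equation}\label{eq:incr}
\norm{e_1-e_2}\le\Gamma\norm{e_1-e_2+\sat(Ge_1)-\sat(Ge_2)}.
\end{equation}
By time invariance and continuity, this also holds on $L_2(\R)$. There $G$ has dense range, because $G(j\omega)\ne0$ almost everywhere.

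Given $\delta$, extended by zero to negative times, choose $e^N\in L_2(\R)$ with
\begin{equation*}
\norm{Ge^N-2(1-\delta)1_{[-N,N]}}<1/N.
\end{equation*}
After scaling $e^N$ slightly, we may assume that $|Ge^N|\ne1$ almost everywhere. The indicator $\delta_N$ of $\{|Ge^N|<1\}$ agrees with $\delta$ on $[-N,N]$, except on a set of measure at most $N^{-2}$. Put $e_1=e^N+\epsilon v$ and $e_2=e^N$ in \eqref{eq:incr}, divide by $\epsilon$, and let $\epsilon\downarrow0$. Dominated convergence gives \eqref{eq:switch} for $\delta_N$. Letting $N\to\infty$ gives it for $\delta$.
\end{proof}

The necessary conditions in this paper use finite incremental gain only through Lemma~\ref{lem:linearize}. They hold for every switching stable $G$.

\begin{remark}
They also apply to the small-signal response of a nonlinear system. Let $H:L_2\to L_2$ satisfy $H(0)=0$ and $H(\epsilon v)/\epsilon\to Gv$ as $\epsilon\downarrow0$ for each $v$, where $G\in\mathcal{A}$. Suppose that the loop $e=u-\sat(d+H(e))$ has finite incremental gain from $(u,d)$ to $e$. Take $d=2(1-\delta)1_{[0,N]}$ and compare $e=0$ with $e=\epsilon v$. The same two limits give \eqref{eq:switch}.
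\end{remark}

\begin{lemma}\label{lem:basic}
Let $G$ be switching stable.
\begin{enumerate}
\item For each $f\in L_2$ and each $\delta$, the locally square integrable solution of the Volterra equation $v+\delta Gv=f$ satisfies $\norm v\le\Gamma\norm f$.
\item The values of $F$ on the closed right half plane lie in a compact subset of $\mathbb{C}\setminus(-\infty,0]$.
\item $G$ is a uniform limit of rational switching stable elements of $\mathcal{A}$.
\item If $G(s)=C(sI-A)^{-1}B$ with $A$ Hurwitz, then
\begin{equation}\label{eq:ode}
\dot x=(A-\delta BC)x
\end{equation}
is exponentially stable, uniformly in $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For statement~1, replace $\delta$ by $\delta1_{[0,N]}$. The new solution lies in $L_2$, and agrees with $v$ on $[0,N]$. Apply \eqref{eq:switch} and let $N\to\infty$.

For statement~2, fix $\kappa\in[0,1]$ and $f\in L_2$. Let $v_n$ be the solution for the square wave $\delta_n$ of period $1/n$ and mean $\kappa$. A subsequence converges weakly to some $v$ with $\norm v\le\Gamma\norm f$. Since $G$ is compact on $L_2(0,N)$ for every $N$, the limit satisfies $v+\kappa Gv=f$. Multiplication by $1/(1+\kappa G)$ therefore has norm at most $\Gamma$ on $H^2$, so $|1+\kappa G|\ge1/\Gamma$ on the closed right half plane. This holds for every $\kappa\in[0,1]$, so $F$ omits $(-\infty,0]$. Its range, with $F(\infty)=1$, is compact.

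For statement~3, $G$ is a uniform limit of strictly proper stable filters. Those within $1/(2\Gamma)$ of $G$ satisfy \eqref{eq:switch} with constant $2\Gamma$.

For statement~4, the signal $w=\delta Cx$ solves $w+\delta Gw=\delta Ce^{At}x(0)$. Statement~1 bounds $w$, and hence gives $\int_0^\infty|x|^2\le\Gamma_1|x(0)|^2$, with $\Gamma_1$ independent of $\delta$. Applying this from time $t$, we find that $V(t)=\int_t^\infty|x|^2$ satisfies $V\le-\Gamma_1\dot V$, and so decays exponentially. Finally, $|x(t)|^2\le2(\norm A+\norm{BC})V(t)$.
\end{proof}

By statement~2, the principal powers $F^\alpha$ belong to $\mathcal{C}$, and $\sqrt F$ has positive real part. We also record a symmetry. Replacing $(A,B,C)$ by $(A-BC,B,-C)$ replaces $\delta$ by $1-\delta$ in \eqref{eq:ode}, and $F$ by $1/F$. Any consequence of the uniform stability of \eqref{eq:ode} therefore holds for both $F$ and $1/F$.

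The next lemma is obtained from a random switching signal.

\begin{lemma}\label{lem:random}
Let $G(s)=C(sI-A)^{-1}B$, with \eqref{eq:ode} uniformly exponentially stable. Let $\nu>0$ and $0<a\le1/2$. Then there is a bounded continuous function $p>0$ such that, for all $\omega\in\R$,
\begin{multline}\label{eq:key}
|aF(j\omega)+(1-a)F(\nu+j\omega)|^2\,p(\omega)\\
\ge\frac{a\nu}{2\pi}\int_{\R}\frac{|F(j\omega')-F(\nu+j\omega)|^2}{\nu^2+(\omega-\omega')^2}\,p(\omega')\,d\omega'.
\end{multline}
\end{lemma}

\begin{proof}
Let $\delta$ be the Markov chain which starts at $0$, jumps from $0$ to $1$ at rate $a\nu$, and jumps back at rate $(1-a)\nu$. Then
\begin{equation*}
M(t)=\delta(t)+\nu\int_0^t(\delta-a)\,dt'
\end{equation*}
is a martingale. Its predictable quadratic variation grows at the current jump rate, so $d\langle M\rangle\ge a\nu\,dt$.

Let $x$ solve \eqref{eq:ode} with $x(0)=B$, and put $w=\delta Cx$ and $z=(\delta-a)x$. Since $(\delta-a)\delta=(1-a)\delta$, the product rule gives
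\begin{gather*}
\dot x=Ax-Bw,\qquad w=aCx+Cz,\\
dz=\big((A-\nu I)z-(1-a)Bw\big)\,dt+x\,dM,\qquad z(0)=-aB.
\end{gather*}
These signals decay exponentially, uniformly over sample paths, so we may take transforms at $s=j\omega$. Define
\begin{equation*}
v(\omega)=1-\hat w(j\omega),\qquad \xi=\int_0^\infty e^{-j\omega t}x\,dM,\qquad r=C\big((s+\nu)I-A\big)^{-1}.
\end{equation*}
Then
\begin{equation*}
\hat x=(sI-A)^{-1}Bv,\qquad C\hat z=G(s+\nu)\big((1-a)v-1\big)+r\xi.
\end{equation*}
Substituting in $1-v=aC\hat x+C\hat z$ gives
\begin{equation}\label{eq:v}
\big(aF(s)+(1-a)F(s+\nu)\big)v=F(s+\nu)-r\xi.
\end{equation}

Let $p(\omega)=\E|v(\omega)|^2$, which is bounded and continuous. As $\E\xi=0$, the mean square of the right-hand side of \eqref{eq:v} is $|F(s+\nu)|^2+\E|r\xi|^2$. The first term is positive, because $A-BC$ is Hurwitz, so $p>0$. For the second term, the martingale isometry and Parseval's theorem give
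\begin{equation*}
\E|r\xi|^2\ge a\nu\,\E\int_0^\infty|rx|^2dt
=\frac{a\nu}{2\pi}\int_\R|r(j\omega'I-A)^{-1}B|^2\,p(\omega')\,d\omega'.
\end{equation*}
By the resolvent identity,
\begin{equation*}
r(j\omega'I-A)^{-1}B=\frac{F(j\omega')-F(\nu+j\omega)}{\nu+j(\omega-\omega')},
\end{equation*}
and \eqref{eq:key} follows.
\end{proof}

Given a bounded interval of frequencies $I$ with midpoint $\omega_I$, let $s_I:=|I|+j\omega_I$.

\begin{theorem}\label{thm:weak}
Let $G\in\mathcal{A}$ be switching stable. For every bounded interval $I\subset\R$ and every $\lambda>0$,
\begin{equation}\label{eq:weak}
\big|\{\omega\in I:\ |F(j\omega)|>\lambda|F(s_I)|\}\big|\le\frac{768\pi}{\lambda}\,|I|.
\end{equation}
The same inequality holds with $F$ replaced by $1/F$.
\end{theorem}

For positive real $F$, a bound of order $1/\lambda$ is Kolmogorov's theorem \cite[Ch.~III]{Garnett}. The order cannot be improved, as $G=1/(s+\epsilon)$ shows when $\epsilon\downarrow0$. Stability under constant gains gives only the order $1/\sqrt\lambda$.

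\begin{proof}[Proof of Theorem~\ref{thm:weak}]
By statement~3 of Lemma~\ref{lem:basic} and Fatou's lemma, we may assume that $G$ is rational. By the symmetry above, it is enough to treat $F$. Let $\nu=|I|$ and $m=3|F(s_I)|$.

We first bound $F$ on the segment $\nu+jI$. For $s$ on this segment, the Schwarz--Pick inequality for $f=\sqrt F$ gives
\begin{equation*}
|f(s)-f(s_I)|\le\frac{|s-s_I|}{|s+\bar s_I|}\,\big|f(s)+\overline{f(s_I)}\big|\le\tfrac14\big(|f(s)|+|f(s_I)|\big).
\end{equation*}
Hence $|F(s)|\le(5/3)^2|F(s_I)|\le m$.

Now let $\theta\ge2$, and define
\begin{equation*}
E=\{\omega\in I:\ \theta m<|F(j\omega)|\le2\theta m\}.
\end{equation*}
Apply Lemma~\ref{lem:random} with $a=1/(2\theta)$. For $\omega,\omega'\in E$, we have
\begin{gather*}
|aF(j\omega)+(1-a)F(\nu+j\omega)|\le2m,\\
|F(j\omega')-F(\nu+j\omega)|\ge\theta m/2,\qquad \nu^2+(\omega-\omega')^2\le2\nu^2.
\end{gather*}
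Restricting the integral in \eqref{eq:key} to $E$, we obtain
\begin{equation*}
4p(\omega)\ge\frac{\theta}{32\pi\nu}\int_Ep\qquad\text{for all }\omega\in E.
\end{equation*}
Integrating over $E$, and using $p>0$, gives $|E|\le128\pi\nu/\theta$.

For $\lambda\ge6$, summing this bound over $\theta=2^k\lambda/3$, $k\ge0$, gives \eqref{eq:weak}. For $\lambda<6$, the right-hand side of \eqref{eq:weak} exceeds $|I|$.
\end{proof}

\section{A converse rolled-off passivity theorem}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Suppose that the saturated loop of $G\in\mathcal{A}$ has finite incremental gain. Then there is a stable filter $Q$, with $|Q|\le1$, such that at every point of the imaginary axis
\begin{equation}\label{eq:rolled}
\re(QG)\ge0\qquad\text{or}\qquad|QG|\le\tfrac12,
\end{equation}
and
\begin{equation}\label{eq:kept}
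|1+QG|\ge c\,\frac{|1+G|}{\log^5(e+|1+G|)}.
\end{equation}
In particular, $QG$ satisfies the circle criterion.
\end{theorem}

The constant does not depend on the value of the incremental gain. If $G=PK$, for a stable plant $P$ and a stable controller $K$, the new loop is obtained with the controller $QK$, whatever the delays and right half plane zeros of $P$. Condition \eqref{eq:rolled} places the \emph{Nyquist diagram} of $QG$ in the region of \cite[Lemma~1]{Chaffey}, with $\mu=1/2$. We do not claim this for its SRG, which is in general a larger set. The new loop is certified by Proposition~\ref{prop:circle}.

The proof has two steps. We first show that every power $F^\alpha$, $\alpha<1$, becomes positive real after multiplication by a filter whose gain is controlled by $\alpha$ alone. We then add these positive real functions, along a sequence $\alpha\to1$.

\begin{lemma}\label{lem:HS}
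There is an absolute constant $c_1>0$ with the following property. Let $G\in\mathcal{A}$ be switching stable, $0<\alpha<1$ and $\eta=c_1(1-\alpha)^4$. Then there is a stable filter $U$ such that, on the imaginary axis,
\begin{equation}\label{eq:HS}
\eta\le|U|\le2,\qquad\re(UF^\alpha)\ge\eta|F|^\alpha.
\end{equation}
\end{lemma}

\begin{proof}
Let $W(\omega)=|F(j\omega)|^\alpha$, which is bounded above and away from zero. By Theorem~\ref{thm:weak}, for either sign,
\begin{equation*}
\frac1{|I|}\int_I\Big|\frac{F(j\omega)}{F(s_I)}\Big|^{\pm\alpha}d\omega
\le\int_0^\infty\alpha\lambda^{\alpha-1}\min\Big\{1,\frac{768\pi}\lambda\Big\}\,d\lambda
=\frac{(768\pi)^\alpha}{1-\alpha}.
\end{equation*}
Hence $[W]\le(768\pi)^2(1-\alpha)^{-2}$. By Proposition~\ref{prop:A2}, the Riesz projection has norm at most $\beta=c_0(1-\alpha)^{-2}$ on $L_2(W)$, for an absolute constant $c_0\ge1$. Set $c_1=1/(4c_0^2)$, so that $\eta=1/(4\beta^2)$.

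For $f,g\in H^2$ and $\zeta\in\mathbb{C}$, we then have $\norm f_W\le\beta\norm{f+\zeta\bar g}_W$. Minimizing over $\zeta$ gives
\begin{equation*}
\Big|\int fgW\,d\omega\Big|\le\sqrt{1-\beta^{-2}}\,\norm f_W\norm g_W\le(1-2\eta)\norm f_W\norm g_W.
\end{equation*}
Take $f=f_1F^{-\alpha/2}$ and $g=f_2F^{-\alpha/2}$, with $f_1,f_2\in H^2$. Proposition~\ref{prop:nehari} shows that $\Theta=|F|^\alpha/F^\alpha$ is within distance $1-2\eta$ of $H^\infty$.

The function $\Theta$ is continuous on the imaginary axis, including $\infty$. In the variable $(1-s)/(1+s)$, its Fej\'er means therefore converge uniformly. Taking a Fej\'er mean does not increase uniform distance, and turns an element of $H^\infty$ into a polynomial. So there is a polynomial $U$ in this variable with $|\Theta-U|\le1-\eta$. Since $\Theta(-j\omega)=\overline{\Theta(j\omega)}$, we may replace the coefficients of $U$ by their real parts.

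As $|\Theta|=1$, this gives $\eta\le|U|\le2$. Multiplying by $F^\alpha$ gives $\big||F|^\alpha-UF^\alpha\big|\le(1-\eta)|F|^\alpha$, and hence the second part of \eqref{eq:HS}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:linearize}, $G$ is switching stable. For $0<\alpha<1$, the function
\begin{equation*}
q_\alpha(z)=\frac{z^\alpha-1}{z-1}
\end{equation*}
is analytic on $\mathbb{C}\setminus(-\infty,0]$, and $|q_\alpha|\le5$. Indeed, on the disc $|z-1|\le1/2$, the derivative of $z^\alpha$ has modulus at most $2$. Outside it, $|z^\alpha-1|\le2+|z-1|\le5|z-1|$.

For $k\ge1$, let $\alpha_k=1-2^{-k}$, and let $U_k$ be given by Lemma~\ref{lem:HS}. Define
\begin{equation*}
Q_0=\sum_{k\ge1}2^{-k}U_k\,q_{\alpha_k}(F).
\end{equation*}
The series converges uniformly, so $Q_0\in\mathcal{C}$ and $|Q_0|\le10$. As $G=F-1$, we have, on the imaginary axis,
\begin{equation*}
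\re(Q_0G)=\sum_{k\ge1}2^{-k}\re(U_kF^{\alpha_k}-U_k)\ge c_1\sum_{k\ge1}2^{-5k}|F|^{\alpha_k}-2.
\end{equation*}
At a given frequency, let $\ell=\log(e+|F|)$, and keep only the term for which $\ell<2^k\le2\ell$. For this term, $|F|^{\alpha_k}\ge|F|/e$. Writing $\Phi(r)=r/\log^5(e+r)$ and $c_2=c_1/(32e)$, we obtain
\begin{equation*}
\re(Q_0G)\ge c_2\Phi(|F|)-2.
\end{equation*}
Uniform approximation of $Q_0$ gives a stable filter $Q_1$ with
\begin{equation*}
|Q_1|\le11,\qquad\re(Q_1G)\ge c_2\Phi(|F|)-3.
\end{equation*}

Choose an absolute constant $r_0\ge1$ such that $c_2\Phi(r)\ge3$ for all $r\ge r_0-1$, and put $Q=Q_1/(22r_0)$. Where $|G|\le r_0$, we have $|QG|\le1/2$. Where $|G|>r_0$, we have $|F|\ge r_0-1$, and so $\re(QG)\ge0$. This is \eqref{eq:rolled}. Finally,
\begin{equation*}
|1+QG|\ge1+\re(QG)\ge\frac{c_2}{22r_0}\,\Phi(|F|),
\end{equation*}
which is \eqref{eq:kept}.
\end{proof}

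For an unstable plant, the slope of the nonlinearity must stay away from zero, and the quantity of interest is the ratio $R$ between its largest and smallest slopes. The conformal mapping argument of references \cite{Tannenbaum,KT} shows that, if a ratio $R$ can be tolerated, the circle criterion can be met with ratio $\sqrt R$. Lemma~\ref{lem:HS} recovers nearly all of $R$.

Let $P$ be a strictly proper real rational plant. We call a proper real rational controller $K$ \emph{stabilizing} if $S=1/(1+PK)$, $PS$ and $KS$ are stable, and write $T=1-S$. The negative feedback interconnection of $PK$ with the nonlinearity $y\mapsto y+(R-1)\sat(y)$, whose slopes are $1$ and $R$, is then
\begin{equation}\label{eq:margin}
y=T\big(u-(R-1)\sat(y)\big).
\end{equation}

\begin{theorem}\label{thm:margin}
There is an absolute constant $c'>0$ with the following property. Suppose that $R>1$, and that \eqref{eq:margin} has finite incremental gain for some stabilizing controller $K$. Let
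\begin{equation*}
R'=\max\{1,\ c'R/\log^4(e+R)\}.
\end{equation*}
Then there is a stabilizing controller $K'$ which satisfies the circle criterion for slopes in $[1,R']$. That is, $T'=PK'/(1+PK')$ satisfies $\re(1+(R'-1)T')>0$ on the imaginary axis.
\end{theorem}

\begin{proof}
Let $\alpha=1-1/\log R$, $\eta=c_1(1-\alpha)^4$ and
\begin{equation*}
N=\eta(R^\alpha-1)=\frac{c_1(R/e-1)}{\log^4R}.
\end{equation*}
There is an absolute constant $R_1\ge e^2$ such that $N\ge4$ whenever $R\ge R_1$. Take $c'=\min\{1/R_1,\,c_1/(18e)\}$. If $R<R_1$, then $R'=1$ and we may take $K'=K$. Assume then that $R\ge R_1$, so that $R'-1<N/9$.

By Lemma~\ref{lem:linearize}, $G=(R-1)T$ is switching stable. Let $U$ be given by Lemma~\ref{lem:HS}, and put
\begin{equation*}
X=U(F^\alpha-1),\qquad Z=(U-\eta)(F^\alpha-1),\qquad\tilde T=\frac{X}{Z+N}.
\end{equation*}
On the imaginary axis, \eqref{eq:HS} gives $\re X\ge-2$, $\re Z\ge-2$ and
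\begin{equation*}
\re(X\bar Z)=|F^\alpha-1|^2\big(|U|^2-\eta\re U\big)\ge0.
\end{equation*}
By the maximum principle, $\re(Z+N)\ge N/2$ on the closed right half plane. It follows that $\tilde T\in\mathcal{C}$, and that $\re\tilde T\ge-2N/(N/2)^2=-8/N$ on the imaginary axis.

It remains to find a controller. We have
\begin{equation*}
1-\tilde T=\frac{\eta(R^\alpha-F^\alpha)}{Z+N},\qquad T=\frac{F-1}{R-1},\qquad S=\frac{R-F}{R-1}.
\end{equation*}
So $\tilde T=TY_1$ and $1-\tilde T=SY_2$, with $Y_1,Y_2\in\mathcal{C}$, and therefore $\tilde T=T+TS(Y_1-Y_2)$. Approximate $Y_1-Y_2$ by a stable filter $Y$, closely enough that $T'=T+TSY$ satisfies $\re T'\ge-9/N$. Then $\re(1+(R'-1)T')>0$. This $T'$ is attained by the proper controller $K'=K(1+SY)/(1-TY)$. It is stabilizing, because $S'=S(1-TY)$, $PS'=PS(1-TY)$ and $K'S'=KS(1+SY)$ are stable.
\end{proof}

\section{Limits on roll-off}\label{sec:limits}

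The constants above are far from optimal. In this section, we give two limits with small constants, on the values of $F$ in the open right half plane. Since $F$ and $1/F$ are both in $H^\infty$,
\begin{equation*}
\log F(\sigma)=\frac1\pi\int_\R\log|F(j\omega)|\,\frac{\sigma\,d\omega}{\sigma^2+\omega^2},\qquad\sigma>0,
\end{equation*}
so these are limits on weighted Bode integrals. We say that $G$ has \emph{dead time} $\tau$ if its impulse response vanishes on $[0,\tau)$.

\begin{theorem}\label{thm:limits}
Suppose that the saturated loop of $G\in\mathcal{A}$ has finite incremental gain.
\begin{enumerate}
\item For all $\sigma_1,\sigma_2>0$,
\begin{equation}\label{eq:pick}
\frac{\big(F(\sigma_1)-F(\sigma_2)\big)^2}{F(\sigma_1)F(\sigma_2)}\le2\,\frac{(\sigma_1-\sigma_2)^2}{\sigma_1\sigma_2}.
\end{equation}
\item If $G$ has dead time $\tau>0$, and $\re s=\sigma>0$, then
\begin{equation}\label{eq:delay}
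\tanh(\sigma\tau/2)<|F(s)|<\coth(\sigma\tau/2).
\end{equation}
For real $s$, both bounds are approached by loops which satisfy the circle criterion.
\end{enumerate}
\end{theorem}

With the factor $2$ removed, \eqref{eq:pick} is Pick's inequality for a positive real function. It implies that $F(\sigma_1)/F(\sigma_2)\le2\sigma_2/\sigma_1$ for $\sigma_1<\sigma_2$. Over any range, the smoothed Bode plot thus falls by at most $20$~dB per decade, plus about $6$~dB. Statement~2 says that, for the Bode integral of a loop with dead time, the circle criterion loses nothing.

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
For statement~1, we may assume by Lemma~\ref{lem:basic} that $G(s)=C(sI-A)^{-1}B$, with $A$ Hurwitz. Let $\rho=\sigma_2/\sigma_1>1$ and $R=F(\sigma_1)/F(\sigma_2)$. Replacing $F$ by $1/F$ if necessary, we have $R\ge1$. There is nothing to prove unless $R>\rho$.

Let $|\xi|_*$ be the supremum of $|x(t)|$ over all $t\ge0$ and all solutions of \eqref{eq:ode} with $x(0)=\xi$. This is a norm, which does not increase along the flows of $A_0=A$ and $A_1=A-BC$. Writing the resolvent as a Laplace transform, we obtain
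\begin{equation}\label{eq:diss}
\lambda|\xi|_*\le|(\lambda I-A_i)\xi|_*,\qquad\lambda>0,\quad i=0,1.
\end{equation}
Let $x_k=(\sigma_kI-A)^{-1}B$, so that $A_0x_k=\sigma_kx_k-B$ and $A_1x_k=\sigma_kx_k-F(\sigma_k)B$. The vectors $\xi_0=x_1-x_2$ and $\xi_1=x_1-Rx_2$ are nonzero, as $C\xi_0=F(\sigma_1)-F(\sigma_2)$ and $C\xi_1=R-1$. They satisfy
\begin{align*}
(R-1)A_0\xi_0&=\sigma_1\big((R-\rho)\xi_0+(\rho-1)\xi_1\big),\\
(R-1)A_1\xi_1&=\sigma_1\big((R\rho-1)\xi_1-R(\rho-1)\xi_0\big).
\end{align*}
By \eqref{eq:diss}, $(R-\rho)|\xi_0|_*\le(\rho-1)|\xi_1|_*$ and $(R\rho-1)|\xi_1|_*\le R(\rho-1)|\xi_0|_*$. Multiplying gives $(R-\rho)(R\rho-1)\le R(\rho-1)^2$. The left-hand side equals $\rho(R-1)^2-R(\rho-1)^2$, and \eqref{eq:pick} follows.

For statement~2, assume that $G(s)\ne0$, and choose $f\in L_2$ with $\hat f(s)\ne0$. Given $\delta$, let $v+\delta Gv=f$ and $y=Gv$. By Lemma~\ref{lem:basic}, $y\in L_2$. Taking the Laplace transform of $y+G(\delta y)=Gf$ gives
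\begin{align*}
X_n&:=G(s)\hat f(s)-\int_0^{n\tau}\big(1+\delta G(s)\big)ye^{-st}dt\\
&\phantom{:}=\int_{n\tau}^\infty\big(1+\delta G(s)\big)ye^{-st}dt=o(e^{-\sigma n\tau}).
\end{align*}
We construct $\delta$ recursively. On $[n\tau,(n+1)\tau)$, the signal $y$ is determined by the values of $\delta$ before time $n\tau$. Let $J_n$ be the integral of $ye^{-st}$ over this interval. Taking $\delta=0$ on the interval gives $X_{n+1}=X_n-J_n$, and taking $\delta=1$ gives $X_{n+1}=X_n-F(s)J_n$. Since
\begin{equation*}
F(s)(X_n-J_n)-\big(X_n-F(s)J_n\big)=\big(F(s)-1\big)X_n,
\end{equation*}
one of these choices gives $|X_{n+1}|\ge r|X_n|$, where $r=|F(s)-1|/(|F(s)|+1)$. As $X_0\ne0$, we must have $r<e^{-\sigma\tau}$, which implies \eqref{eq:delay}.

For sharpness, let $h(s)=\pm(1-\epsilon)e^{-s\tau}/(1+\epsilon s)$ and $G=2h/(1-h)$. Then $G\in\mathcal{A}$ has dead time $\tau$, and $F=(1+h)/(1-h)$ has positive real part. As $\epsilon\downarrow0$, $F(\sigma)$ tends to the upper or lower bound, according to the sign.
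\end{proof}

\section{Feedback example}\label{sec:example}

\begin{example}
We ask how much feedback can be applied around a dead time $\tau$, over the band $|\omega|\le\omega_0$. Let $\epsilon=\omega_0\tau\le1/2$, and define
\begin{equation*}
\Lambda(G)=\min_{|\omega|\le\omega_0}|1+G(j\omega)|.
\end{equation*}

Suppose first that $G\in\mathcal{A}$ has dead time $\tau$, and that its saturated loop has finite incremental gain. Since $\sqrt F$ has positive real part, the bounded harmonic function $\re\big(\sqrt F/(\sqrt F+\sqrt\Lambda)\big)$ is nonnegative. On the band, it is at least $1/2$. The band has Poisson weight $2/3$ at $\sigma=\omega_0/\sqrt3$, so the function is at least $1/3$ there. This gives $\Lambda\le4F(\sigma)$. By \eqref{eq:delay} and the bound $\coth x\le1/x+x/3$,
\begin{equation*}
\Lambda(G)\le4\coth\frac{\epsilon}{2\sqrt3}\le\frac{14}\epsilon.
\end{equation*}

This order is attained by the circle criterion. Let
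\begin{equation*}
h(s)=\frac{(1-\epsilon)e^{-s\tau}}{1+s\tau},\qquad G_1=\frac1{1-h}-1,\qquad G_2=\frac1{(1-h)^2}-1.
\end{equation*}
The impulse response of $h$ has $L_1$ norm $1-\epsilon$, so $G_1$ and $G_2$ lie in $\mathcal{A}$ and have dead time $\tau$. On the band, $|1-h|\le3\epsilon$. Hence
\begin{equation*}
\Lambda(G_1)\ge\frac1{3\epsilon},\qquad\Lambda(G_2)\ge\frac1{9\epsilon^2}.
\end{equation*}
Since $\re\,(1-h)^{-1}\ge1/2$, Proposition~\ref{prop:circle} applies to $G_1$.

The loop of $G_2$ has finite gain, with $1-h$ as a Zames--Falb multiplier \cite{ZF}. To see this directly, let $w=\sat(y)$ and $d=y-w$, and take inner products over any interval $[0,N]$. We have $\langle d,w\rangle=\int|d|$ and $|w|\le1$, so $\langle(1-h)d,w\rangle\ge0$. As $d=G_2u-(1-h)^{-2}w$,
\begin{equation*}
\tfrac12\norm w^2\le\langle(1-h)^{-1}w,w\rangle\le\langle(1-h)G_2u,w\rangle,
\end{equation*}
which bounds $w$, and hence $y$, by a multiple of $\norm u$.

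Boundedness therefore permits feedback of order $(\omega_0\tau)^{-2}$. Finite incremental gain permits exactly the order $(\omega_0\tau)^{-1}$, which is asymptotically half as many decibels.
\end{example}

\section{Conclusions}

For a stable scalar LTI system in feedback with a saturation, Theorem~\ref{thm:main} shows that asking for passivity wherever the gain is large costs at most a polylogarithmic factor in the return difference. The restriction on roll-off in passivity-based design is thus essentially a consequence of finite incremental gain itself, and a sharper stability test cannot remove it.

We do not know whether the logarithms in Theorems~\ref{thm:main} and~\ref{thm:margin} are necessary. Loops with several saturations, and time-varying controllers, are not covered.

\end{document}
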